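\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}

\title{Compression with Flows beyond the Dequantization Bound:\\ A Sharp Threshold for Curvature within Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow model gives a discrete datapoint the probability mass of its quantization bin, but the known polynomial-time guarantees for coding with general flows reach only a variational bound on the corresponding codelength. We find the exact curvature condition under which the codelength itself can always be attained. Suppose that bins have width $\Delta$ and that, inside each bin, the Hessian of the log density has operator norm at most $\beta$. If $\Delta\sqrt\beta$ is at most an explicit constant, about $2.614$, then every flow with suitably bounded derivatives has a polynomial-time bits-back code whose expected net length is at most the negative log mass of the bin plus $\varepsilon$. If one-way functions exist, this fails at every larger constant. There are then flows whose quantized samples have entropy a constant number of bits per dimension below their raw size, yet no efficient lossless code saves more than $O(1)$ bits on average, even with auxiliary bits and polynomially many samples. More generally, we find the exact boundary for separate upper and lower bounds on the Hessian.
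\end{abstract}

\section{Introduction}

A likelihood-based model promises a codelength, and a coding algorithm has to deliver it. For flow models and data at high precision, Ho, Lohn and Abbeel~\cite{lbb} did so with local bits-back coding. Images and audio, however, are stored at low precision. The probability that a flow gives to such a datapoint $\bx^\circ$ is the mass $P(\bx^\circ)$ of a whole bin, which is an integral in $d$ dimensions. On this kind of data, local bits-back coding pays the dequantization bound~\cite{theis,flowpp}. That bound exceeds $-\log P(\bx^\circ)$ by a KL divergence which can be proportional to $d$.

Better dequantizers and Monte Carlo methods reduce the excess~\cite{flowpp,hct,mcbits}, and special architectures remove it~\cite{subset,idf}. This leaves a basic question. Is the excess a defect of the dequantizers we happen to use, or do flows promise codelengths that no efficient algorithm can deliver?

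We show that both happen, and we locate the boundary between them. Let the bins have width $\Delta$, and suppose that $\|\nabla^2\ln p\|\le\beta$ inside each bin, where $p$ is the density of the flow. Let $s_*\approx1.307$ be the positive solution of
\begin{equation}\label{eq:sstar}
s\int_0^s e^{t^2/2}\,dt=e^{s^2/2}.
\end{equation}
If $\Delta\sqrt\beta\le 2s_*$, then every flow obeying the derivative bounds of Section~\ref{sec:prelim} can be coded in polynomial time with expected net length at most $-\log P(\bx^\circ)+\varepsilon$ (Theorem~\ref{thm:easy}). Here $\varepsilon$ is the total over all $d$ dimensions, and no dequantizer needs to be trained.

If $\Delta\sqrt\beta$ is any larger constant and one-way functions exist, there are explicit flows in the same class whose expected negative log likelihood is $\Omega(d)$ bits below the raw size of the data, although their quantized samples are pseudorandom (Theorem~\ref{thm:hard}). These flows can be coded optimally at high precision and essentially not compressed at all at the precision of the data. The lower bound holds for all efficient encoders, including ones designed for the particular flow and ones that do not use dequantization.

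Both results come from one eigenvalue problem on an interval. Below the threshold, the faces of a bin compensate for the negative curvature of $-\ln p$. This gives a Poincar\'e inequality that does not depend on the dimension, so the coder can anneal its dequantization noise toward the true posterior. Above the threshold, the eigenfunction of the same problem lets us store a bit robustly in the digits that quantization discards. We use such bits to hide the seed of a pseudorandom generator.

The results concern polynomial-time feasibility. Our code uses polynomially many auxiliary bits, its running time has high degree, and we make no claim about the curvature of trained models. The sharp constant is for Hessian bounds imposed inside bins. If the log density must also be twice differentiable across their faces, we place the threshold only between $2s_*$ and $\pi$.

\section{Preliminaries}\label{sec:prelim}

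We write $\log$ for the binary logarithm and $\ln$ for the natural one. Norms are Euclidean or operator norms. After rescaling, bins have width one: a datapoint is $\bx^\circ\in\{0,\dots,n-1\}^d$, and its bin is $B(\bx^\circ)=\bx^\circ+(0,1)^d$.

\medskip\noindent\textbf{Flow models}\quad
A flow is a $C^1$ diffeomorphism $f$ from $(0,n)^d$ onto an open subset of $(0,1)^d$. Its density is $p=|\det\nabla f|$, and we put $V=-\ln p$. A Gaussian or logistic prior is brought to this form by applying its distribution function to each latent coordinate. A flow on all of $\mathbb R^d$ is simply restricted to the box.

For $L\ge d+\log n$, we call the flow \emph{$L$-regular} if on every bin both $f$ and $V$ are $C^2$ and
\[
\|\nabla f\|,\ \|(\nabla f)^{-1}\|,\ \|\nabla^2f\|\le2^L,\qquad \|\nabla V\|\le L .
\]
Exponentially bad conditioning is therefore allowed. Our code accesses the flow through deterministic routines that evaluate $f$ and $f^{-1}$ to a requested number of bits. Polynomial time includes polynomially many such calls, at polynomial precision.

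\medskip\noindent\textbf{Dequantization}\quad
The discrete model is $P(\bx^\circ)=\int_{B(\bx^\circ)}p$. For a density $q$ on the bin, the dequantization bound is
\[
\E_{\bx\sim q}\log\frac{q(\bx)}{p(\bx)}
=-\log P(\bx^\circ)+D_{\mathrm{KL}}\big(q\,\|\,p(\cdot\mid\bx^\circ)\big).
\]
For uniform $q$, the last term is already of order $d$ when $V$ is linear with slope one in each coordinate.

\medskip\noindent\textbf{Bits-back codes}\quad
A bits-back encoder~\cite{hinton,bbans} receives the data and a supply of uniformly random auxiliary bits, and the decoder must recover both. The net codelength is the length of the output minus the number of auxiliary bits. Our encoder passes one part of the auxiliary bits through unchanged, and reads the other part as an integer $A$, which it replaces by an integer $A'$. We count its net codelength as $\log(A'/A)$, which differs from the count in whole bits by at most one.

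Encoding a symbol of probability $\alpha$ costs $\ln(1/\alpha)$ nats. Decoding a symbol from the auxiliary bits draws it from the stated distribution and refunds the same amount. Appendix~\ref{app:stack} justifies this accounting in finite precision.

\medskip\noindent\textbf{Curvature}\quad
A bin has \emph{curvature in $[-b,a]$} if $-b\bI\preceq\nabla^2V\preceq a\bI$ throughout it. For $a\ge0$ define
\begin{equation}\label{eq:mu}
\mu(a)=\min_{0\ne k\in H^1_0(0,1)}
\frac{\int_0^1k'(u)^2\,e^{-a(u-1/2)^2/2}\,du}{\int_0^1k(u)^2\,e^{-a(u-1/2)^2/2}\,du}.
\end{equation}
This is the first Dirichlet eigenvalue of an Ornstein--Uhlenbeck operator on a unit interval. It is positive and continuous in $a$, and $\mu(0)=\pi^2$. The boundary between the two regimes will be the curve $b=\mu(a)$.

\section{Coding at the discrete likelihood}\label{sec:easy}

\begin{theorem}\label{thm:easy}
Fix $a,b\ge0$ with $b\le\mu(a)$. For every $L$-regular flow and every $\varepsilon\in(0,1/2]$ there is a lossless bits-back code for $\{0,\dots,n-1\}^d$ with the following properties. Its encoding time, decoding time and number of auxiliary bits are polynomial in $L$ and $1/\varepsilon$. For every $\bx^\circ$ whose bin has curvature in $[-b,a]$, its expected net codelength is at most
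\[
-\log P(\bx^\circ)+\varepsilon .
\]
\end{theorem}

Section~\ref{sec:interval} studies $\mu$, and Section~\ref{sec:poincare} derives a Poincar\'e inequality on a bin. Section~\ref{sec:anneal} turns that inequality into a code.

\subsection{The threshold}\label{sec:interval}

Among all weights with curvature at most $a$, the centered Gaussian in \eqref{eq:mu} has the smallest Dirichlet eigenvalue.

\begin{lemma}\label{lem:interval}
Let $a\ge0$, and let $v$ be a function on $[0,1]$ with Lipschitz derivative and $v''\le a$. Then $\int k'^2e^{-v}\ge\mu(a)\int k^2e^{-v}$ for every $k\in H^1_0(0,1)$.
\end{lemma}

\begin{proof}
Let $\lambda>0$ be the smallest Dirichlet eigenvalue for the weight $e^{-v}$, and let $k$ be its positive eigenfunction, so that $-k''+v'k'=\lambda k$. Since $(k'e^{-v})'=-\lambda ke^{-v}<0$, the function $k$ increases up to some point $u_0$ and decreases afterward. Choose $w$ with $w'(u)=v'(u_0)+a(u-u_0)$. Both $v'-w'$ and $k'$ are nonnegative to the left of $u_0$ and nonpositive to its right. Hence
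\[
-k''+w'k'=\lambda k-(v'-w')k'\le\lambda k .
\]
Multiply by $ke^{-w}$ and integrate. In terms of $\phi=ke^{-w/2}$, the result is
\begin{equation}\label{eq:schrodinger}
\int\phi'^2+\Big(\frac{w'^2}{4}-\frac a2\Big)\phi^2=\int k'^2e^{-w}\le\lambda\int\phi^2 .
\end{equation}
Let $\phi_*\in H^1_0(0,1)$ be the symmetric decreasing rearrangement of $\phi$ about $1/2$. The rearrangement inequalities~\cite{liebloss} give $\int\phi_*^2=\int\phi^2$ and $\int\phi_*'^2\le\int\phi'^2$. Because $w'$ is affine with slope $a$, they also give $\int a^2(u-1/2)^2\phi_*^2\le\int w'^2\phi^2$. So the inequality between the two ends of \eqref{eq:schrodinger} holds with $\phi_*$ in place of $\phi$ and $a(u-1/2)^2/2$ in place of $w$. Undoing the substitution produces a function whose quotient in \eqref{eq:mu} is at most $\lambda$.
\end{proof}

In particular, $\mu$ is nonincreasing. To find its fixed point, put
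\[
K(s)=e^{s^2/2}-s\int_0^se^{t^2/2}\,dt .
\]
This function is even, $K(0)=1$, and $K''=-e^{s^2/2}$, so it has exactly one positive zero, the number $s_*$ in \eqref{eq:sstar}. It also satisfies $-K''+sK'=K$. For $a=4s_*^2$, the function $K(\sqrt a\,(u-1/2))$ is therefore a positive Dirichlet eigenfunction of \eqref{eq:mu} with eigenvalue $a$. Thus $\mu(4s_*^2)=4s_*^2$. A Hessian bound $\beta$ on bins of width $\Delta$ rescales to $a=b=\beta\Delta^2$, and then
\[
b\le\mu(a)\quad\Longleftrightarrow\quad\Delta\sqrt\beta\le2s_*\approx2.614 .
\]

\subsection{A Poincar\'e inequality on a bin}\label{sec:poincare}

The next proof applies a one-dimensional inequality to each component of a gradient inside Bochner's formula, a method due to Helffer~\cite{helffer,ledoux}. On a cube, the $i$th component vanishes on the two faces normal to direction $i$. This is why a Dirichlet eigenvalue appears.

\begin{lemma}\label{lem:poincare}
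Let $a\ge0$ and $b<\mu(a)$. Let $U$ be $C^2$ on $(0,1)^d$ with $-b\bI\preceq\nabla^2U\preceq a\bI$, and let $Q$ be the probability measure with density proportional to $e^{-U}$. Then for all $h\in H^1((0,1)^d)$,
\[
(\mu(a)-b)\Var_Qh\le\int\|\nabla h\|^2\,dQ .
\]
\end{lemma}

\begin{proof}
Write $\mathcal Lh=\sum_i\partial_i^2h-\nabla U\cdot\nabla h$. First let $h$ be a finite linear combination of the functions $c_{\mathbf k}(\bu)=\prod_i\cos(\pi k_iu_i)$, where the $k_i$ are nonnegative integers. On a face normal to direction $j$, both $\partial_jh$ and its tangential derivatives vanish, so $\partial_ih\,\partial_j\partial_ih=0$ there for every $i$. We can therefore integrate by parts twice without boundary terms. Using $\partial_i\mathcal Lh=\mathcal L\partial_ih-(\nabla^2U\,\nabla h)_i$, we get
\[
\int(\mathcal Lh)^2dQ=\int\sum_{i,j}(\partial_i\partial_jh)^2dQ+\int\nabla h^\top\nabla^2U\,\nabla h\,dQ .
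\]
Keep only the terms with $i=j$. Along each segment parallel to direction $i$, the function $\partial_ih$ vanishes at both ends, and $\partial_i^2U\le a$. Lemma~\ref{lem:interval} and Fubini's theorem give
\begin{equation}\label{eq:bochner}
\int(\mathcal Lh)^2dQ\ge(\mu(a)-b)\int\|\nabla h\|^2dQ .
\end{equation}

Now let $h$ have mean zero and minimize $\int\|\nabla h\|^2dQ/\int h^2dQ$, with value $\lambda>0$. A minimizer exists because $H^1$ embeds compactly in $L^2$. Testing its Euler--Lagrange equation against $e^Uc_{\mathbf k}$ gives
\[
\pi^2\|\mathbf k\|^2\int h\,c_{\mathbf k}\,d\bu=\int(\lambda h-\nabla U\cdot\nabla h)\,c_{\mathbf k}\,d\bu .
\]
The function in parentheses is in $L^2$. So the cosine series of $h$ converges in $H^2$, and $\mathcal Lh=-\lambda h$. Inequality \eqref{eq:bochner} passes to this limit and reads $\lambda^2\ge(\mu(a)-b)\lambda$.
\end{proof}

\subsection{Annealed dequantization}\label{sec:anneal}

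We use the annealed bits-back scheme of Ruan et al.~\cite{mcbits}, which combines annealed importance sampling~\cite{neal} with the interleaving of Bit-Swap~\cite{bitswap}. Its transitions must be easy to code, so we take them from a walk on a grid.

Divide a bin into $m^d$ equal subcubes, and call their centers the grid. The \emph{Metropolis walk} for a potential $U$ proposes each neighboring grid point with probability $1/(4d)$. It accepts a move from $\bu$ to $\bu'$ with probability $\min\{1,e^{U(\bu)-U(\bu')}\}$, and otherwise stays put. It is reversible for the grid distribution proportional to $e^{-U}$. Its eigenvalues are nonnegative, since it stays put with probability at least $1/2$.

We need two more facts, both proved in Appendix~\ref{app:details}. The second is a quantitative form of local bits-back coding~\cite{lbb}.

\begin{lemma}\label{lem:grid}
Suppose that $\|\nabla U\|\le L$ on a bin, and that the measure $Q\propto e^{-U}$ on it satisfies $\gamma\Var_Qh\le\int\|\nabla h\|^2dQ$ for all $h\in H^1$, where $0<\gamma\le\pi^2$. If $m\ge10L\sqrt d$, the Metropolis walk has spectral gap at least $\gamma/(32dm^2)$.
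\end{lemma}

\begin{lemma}\label{lem:lbb}
Take an $L$-regular flow and $\varepsilon,\varrho\in(0,1)$. Let $\delta$ be a power of two with $\log(1/\delta)$ at least a suitable polynomial in $L$, $1/\varepsilon$ and $\log(1/\varrho)$. Then the points $\bx\in\delta\mathbb Z^d$ that lie in a bin, at distance at least $\varrho$ from its faces, have a bits-back code of net length at most $V(\bx)-d\ln\delta+\varepsilon$ nats. Its running time is polynomial in $\log(1/\delta)$.
\end{lemma}

Put $\omega=L\sqrt d$, which bounds the oscillation of $V$ on a bin, and set
\[
\eta=\frac\varepsilon\omega,\qquad m=\Big\lceil\frac{10\omega}\varepsilon\Big\rceil,\qquad
\bar\gamma=\frac{\eta\,\mu(a)}{32dm^2},\qquad T=\Big\lceil\frac{2\omega^2}{\bar\gamma\varepsilon}\Big\rceil,\qquad t_j=(1-\eta)\frac jT .
\]
Let $Q_j\propto e^{-t_jV}$ on the grid of $B(\bx^\circ)$, and let $K_j$ be the Metropolis walk for $t_jV$. Choose $\delta$ by Lemma~\ref{lem:lbb} with $\varrho=\varepsilon/(4dm)$, and with $\delta\le\varrho$. Algorithm~\ref{alg:encode} is the encoder.

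\begin{algorithm}[h]
\caption{Encoding with annealed dequantization (decoder in Appendix~\ref{app:decoder})}\label{alg:encode}
\begin{algorithmic}[1]
\Require datapoint $\bx^\circ$, flow $f$
\State Decode $\bu_0\sim Q_0$ \Comment{Uniform on the grid}
\For{$j=1,\dots,T$}
\State Decode $\bu_j\sim K_j(\bu_{j-1},\cdot)$
\State Encode $\bu_{j-1}$ using $K_j(\bu_j,\cdot)$
\EndFor
\State Decode $\bx$ uniformly from the points of $\delta\mathbb Z^d$ in the cube of side $(1-\frac{\varepsilon}{2d})/m$ centered at $\bu_T$
\State Encode $\bx$ by local bits-back coding \Comment{Lemma~\ref{lem:lbb}}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
The point $\bx$ determines $\bx^\circ$ and $\bu_T$, so the decoder can undo the steps in reverse order. This uses no curvature assumption. There are polynomially many steps, and each takes polynomial time.

\emph{Codelength of one run.} We count in nats. Line 1 costs $-d\ln m$. By reversibility, round $j$ costs
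\[
\ln\frac{K_j(\bu_{j-1},\bu_j)}{K_j(\bu_j,\bu_{j-1})}=t_j\big(V(\bu_{j-1})-V(\bu_j)\big).
\]
Line 6 chooses among at least $((1-\varepsilon/d)/(m\delta))^d$ points, so it costs at most $d\ln(m\delta)+2\varepsilon$. Since $|V(\bx)-V(\bu_T)|\le\omega/m$, line 7 costs at most $V(\bu_T)-d\ln\delta+2\varepsilon$. Summation by parts bounds the total by
\begin{equation}\label{eq:work}
\frac{1-\eta}T\sum_{j=0}^{T-1}V(\bu_j)+\eta V(\bu_T)+4\varepsilon .
\end{equation}

\emph{The walk stays near equilibrium.} The Hessian of $t_jV$ lies between $-(1-\eta)b\bI$ and $a\bI$, and $\mu(a)-(1-\eta)b\ge\eta\mu(a)$. By Lemmas~\ref{lem:poincare} and~\ref{lem:grid}, every $K_j$ has spectral gap at least $\bar\gamma$. Let $R_j$ be the law of $\bu_j$, and let $e_j=\|R_j/Q_j-1\|_{L^2(Q_j)}$, so that $e_0=0$. The ratio $Q_{j-1}/Q_j$ lies in $[e^{-\omega/T},e^{\omega/T}]$. The triangle inequality therefore gives
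\[
e_j\le(1-\bar\gamma)\,\|R_{j-1}/Q_j-1\|_{L^2(Q_j)}
\le(1-\bar\gamma)\Big(e^{\omega/T}e_{j-1}+\frac{2\omega}T\Big)
\le e^{-\bar\gamma/2}e_{j-1}+\frac{2\omega}T,
\]
where we used $\omega/T\le\bar\gamma/2$. Hence $e_j\le8\omega/(\bar\gamma T)$, and $|\E V(\bu_j)-\E_{Q_j}V|\le\omega e_j\le4\varepsilon$.

\emph{Expected codelength.} Let $\Phi(t)=-\ln\big(m^{-d}\sum_\bu e^{-tV(\bu)}\big)$, summing over the grid. Then $\Phi(0)=0$ and $|\Phi(1)+\ln P(\bx^\circ)|\le\omega/m\le\varepsilon$. The derivative $\Phi'(t)$ is the mean of $V$ under the grid distribution proportional to $e^{-tV}$. It is nonincreasing and stays within the range of $V$. It follows that
\[
\frac{1-\eta}T\sum_{j=0}^{T-1}\Phi'(t_j)\le\int_0^{1-\eta}\Phi'+\frac\omega T,
\qquad
\eta V(\bu_T)\le\int_{1-\eta}^1\Phi'+\eta\omega .
\]
So the expectation of \eqref{eq:work} is at most $-\ln P(\bx^\circ)+O(\varepsilon)$. Convert to bits and divide $\varepsilon$ by an absolute constant.
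\end{proof}

\section{Flows that cannot be coded at their likelihood}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Assume that there are one-way functions secure against polynomial-size circuits. Fix $n\ge2$, $a>0$ and $b>\mu(a)$. There is a constant $c>0$ and, for infinitely many $d$, a flow from $(0,n)^d$ onto $(0,1)^d$ with the following properties.
\begin{enumerate}
\item[(i)] It is $\poly(d)$-regular, it and its inverse can be evaluated to $t$ bits in time $\poly(d,t)$, and every bin has curvature in $[-b,a]$.
\item[(ii)] For $\bx^\circ\sim P$, we have $\E[-\log P(\bx^\circ)]\le d\log n-cd$.
\item[(iii)] Every lossless encoder computed by polynomial-size circuits, given $N\le\poly(d)$ independent samples from $P$ and uniformly random auxiliary bits, has expected net codelength at least $Nd\log n-O(1)$.
\end{enumerate}
If $b>\pi^2$, the log density can also be taken to be $C^2$ on all of $(0,n)^d$.
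\end{theorem}

Part (iii) puts no restriction on the decoder. The flow contains no secret key, and the encoder may depend on it in any way. In this section, implicit constants may depend on $a$, $b$ and $n$.

\subsection{Hiding a bit inside a bin}\label{sec:gadget}

By continuity of $\mu$, choose a rational $a_0\in[0,a)$ with $\mu(a_0)<b$. If $b>\pi^2$, take $a_0=0$. Let $\nu$ be the probability density on $(0,n)$ proportional to $\exp(-a_0(\{x\}-1/2)^2/2)$, where $\{x\}$ is the fractional part of $x$. This density is continuous.

Let $k_0$ be the positive minimizer in \eqref{eq:mu} for $a_0$. It is symmetric about $1/2$. Put $\psi_0(u)=\int_{1/2}^uk_0$. Then
\[
-\psi_0''+a_0(u-1/2)\psi_0'=(a_0+\mu(a_0))\,\psi_0,
\]
because the two sides have the same derivative and vanish at $1/2$. Since $\psi_0'$ vanishes at $0$ and $1$, integration by parts gives $\int_0^1\psi_0'^2\nu=(a_0+\mu(a_0))\int_0^1\psi_0^2\nu$.

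The cosine series of $\psi_0$ has only odd frequencies and converges in $H^1$. We can therefore choose a finite rational combination $\psi$ of the functions $\cos((2j+1)\pi x)$, and positive rationals $\kappa$ and $\eta_0$, such that
\begin{equation}\label{eq:unstable}
\kappa<a_0+b,\qquad\E_\nu r<\E_\nu\psi^2,\qquad\text{where}\quad r=\frac{\psi'^2+\eta_0}\kappa .
\end{equation}
Reflection about an integer preserves $\nu$, $\psi$ and $r$. Reflection about the center of a unit interval preserves $\nu$ and $r$, and negates $\psi$.

Let $E_t(x)=\exp(t\psi(x)-t^2r(x)/2)$ and $Z(t)=\E_\nu E_t$. The function $Z$ is even. For $\theta>0$ and a bias $g\in(-1,1)$, define a probability density and a statistic on $(0,n)^k$:
\begin{equation}\label{eq:gadget}
\rho_g(\bx)=\frac{\int_{-\theta}^\theta(1+gt/\theta)\prod_{i=1}^k\nu(x_i)E_t(x_i)\,dt}{\int_{-\theta}^\theta Z(t)^k\,dt},
\qquad S(\bx)=\frac1k\sum_{i=1}^k\psi(x_i).
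\end{equation}
This is a Curie--Weiss model written as a mixture over a latent field $t$. The term $r$ narrows the posterior of $t$ where $\psi'$ is large. As a result, the curvature bound holds at every point, although \eqref{eq:unstable} controls only an average.

\begin{lemma}\label{lem:gadget}
There are rationals $\theta,\tau,c_1>0$, independent of $k$ and $g$, for which the following hold.
\begin{enumerate}
\item[(a)] Let $F(g,\bx)=-\ln\rho_g(\bx)$. On every bin, the spectrum of $\nabla_\bx^2F$ lies in $[-b+c_1,a-c_1]$. For each fixed $g_0<1$, the quantities $|\partial_gF|$, $|\partial_g^2F|$ and $\|\nabla_\bx\partial_gF\|$ are bounded uniformly in $k$, $\bx$ and $|g|\le g_0$.
\item[(b)] Under $\rho_g$, the bin of $\bx$ is uniformly distributed and independent of $S(\bx)$.
\item[(c)] As $k\to\infty$, uniformly in $g$, we have $\Pr(|S|<\tau)\le e^{-\Omega(k)}$ and $\Pr(\pm S\ge\tau)\ge(1\pm g)/2-o(1)$. For $g=0$, the law of $S$ is symmetric.
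\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $H(t,\bx)=\sum_i\ln E_t(x_i)$. With expectations taken over the posterior of $t$ given $\bx$,
\[
\nabla_\bx^2F=a_0\bI-\E\,\nabla_\bx^2H-\Cov(\nabla_\bx H).
\]
The matrix $\nabla_\bx^2H$ is diagonal and has norm $O(\theta)$. The posterior lives on an interval. Since $1+gt/\theta$ is log-concave, the posterior's negative log density has second derivative at least $D=\sum_ir(x_i)$. For such a measure, the Brascamp--Lieb inequality~\cite{bl} states that $\Var\phi(t)\le\E\phi'(t)^2/D$ for every $C^1$ function $\phi$.

Apply it to $\phi(t)=\bv\cdot\nabla_\bx H$, with $\bv$ a unit vector. For small enough $\theta$,
\[
\phi'(t)^2\le\sum_i\big(\psi'(x_i)-t\,r'(x_i)\big)^2\le\sum_i\big(\psi'(x_i)^2+\eta_0\big)=\kappa D .
\]
Thus $0\preceq\Cov(\nabla_\bx H)\preceq\kappa\bI$, and the spectrum of $\nabla_\bx^2F$ lies in $[a_0-\kappa-O(\theta),\,a_0+O(\theta)]$. By \eqref{eq:unstable}, this is inside $(-b,a)$ for small $\theta$.

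Next, $\rho_g=\rho_0\,(1+g\bar t)$, where $\bar t(\bx)\in[-1,1]$ is the posterior mean of $t/\theta$ for $g=0$. We have $|\bv\cdot\nabla\bar t\,|=|\Cov(t/\theta,\bv\cdot\nabla_\bx H)|\le\sqrt\kappa$. The bounds on the derivatives in $g$ follow, since $1+g\bar t\ge1-g_0$.

(b) Given $t$, the coordinates are independent with density $\nu E_t/Z(t)$. By reflection about integers, all $n$ unit intervals have the same mass and the same conditional law of $\psi$.

(c) The latent $t$ has density proportional to $(1+gt/\theta)Z(t)^k$. By \eqref{eq:unstable}, $Z''(0)=\E_\nu\psi^2-\E_\nu r>0$, so $Z$ is strictly increasing on $[0,\theta]$ for small $\theta$. For every fixed $\theta'<\theta$, it follows that $\Pr(|t|\le\theta')\le e^{-\Omega(k)}$. Consequently $\Pr(\pm t>0)=(1\pm g\,\E|t|/\theta)/2=(1\pm g)/2+o(1)$.

Given $t$, the mean of $\psi(x_i)$ is $t\,\E_\nu\psi^2+O(t^2)$. For small $\theta$ and $\theta/2\le|t|\le\theta$, it has the sign of $t$ and absolute value at least $\theta\,\E_\nu\psi^2/4$. Take $\tau$ below this value and apply Hoeffding's inequality. For $g=0$, reflecting every coordinate within its interval preserves $\rho_0$ and negates $S$.
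\end{proof}

\subsection{Building the flow}

The signs of $S$ in several blocks will form a hidden seed. We cannot apply a pseudorandom generator to them directly, because a change in one block would then alter $\Omega(d)$ outputs and violate the curvature bound. So we first copy the seed, through an error-correcting code, into a second set of blocks.

We use two standard results, for seeds $\bs\in\{\pm1\}^\ell$. First, for some rational $\zeta\in(0,1/16)$ there are codes $C:\{\pm1\}^\ell\to\{\pm1\}^M$, with $\ell\le M=O(\ell)$, which can be encoded and corrected from $8\zeta M$ errors in polynomial time~\cite{justesen}. Second, under our assumption there are polynomial-time generators of any polynomial output length whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits~\cite{hill}.

For a small rational $c_2>0$ to be chosen, set
\[
k=\ell^3,\qquad d'=\lfloor c_2Mk\rfloor,\qquad d=(\ell+M)k+d',
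\]
and let $\Gamma:\{\pm1\}^\ell\to\{\pm1\}^{d'}$ be such a generator. Note that $d'=\Theta(d)=\Theta(\ell^4)$.

Fix two nondecreasing $C^2$ piecewise polynomials with rational coefficients and breakpoints. The first, $\varphi$, is odd, vanishes on $[-\tau/2,\tau/2]$, and equals $1$ on $[\tau,\infty)$. The second, $\chi$, vanishes on $(-\infty,1-8\zeta]$ and equals $1$ on $[1-4\zeta,\infty)$. Let $w(y)=\alpha(y/n-1/2)$, where $\alpha\in(0,1)$ is rational and $\alpha^2<a$. The density $p$ is defined in three stages.
\begin{enumerate}
\item Draw $\ell$ independent blocks from $\rho_0$. Call their statistics $S_1,\dots,S_\ell$, and let $\bs$ be the vector of their signs.
\item For $j=1,\dots,M$, independently draw a block from $\rho_{g_j}$, where
\[
g_j=(1-2\zeta)\,C_j(\bs)\prod_{i=1}^\ell\varphi(S_i)^2 .
\]
Call their statistics $\tilde S_1,\dots,\tilde S_M$.
\item For $i=1,\dots,d'$, independently draw $y_i\in(0,n)$ with density $(1+h_iw(y))/n$, where
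\[
h_i=\sum_{\bs'\in\{\pm1\}^\ell}\Gamma_i(\bs')\,\chi(O_{\bs'}),\qquad
O_{\bs'}=\frac1M\sum_{j=1}^MC_j(\bs')\,\varphi(\tilde S_j).
\]
\end{enumerate}
Each $g_j$ is $C^2$, since it vanishes near any point where a sign changes. If $\chi(O_{\bs'})\ne0$, then the signs of the $\tilde S_j$ differ from $C(\bs')$ in fewer than $8\zeta M$ places. So at most one term of $h_i$ is nonzero, and the decoder of $C$ finds it in polynomial time.

Let $f$ be the autoregressive flow that maps each coordinate to its conditional distribution function given the earlier coordinates. Its density is $p$. Appendix~\ref{app:flow} checks that $f$ is $\poly(d)$-regular and efficiently computable in both directions. When $a_0=0$, the density $\nu$ is constant, and $V$ is $C^2$ on the whole box.

\subsection{Curvature and codelengths}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Part (i).} It remains to bound the curvature. The function $V$ is a sum of one term $F$ for each block and one term $G(h_i,y_i)=-\ln((1+h_iw(y_i))/n)$ for each output. The first and second derivatives of $G$ are bounded, and $0\le\partial_y^2G\le\alpha^2$.

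If all $g_j$ and $h_i$ are held fixed, the Hessian of $V$ is block diagonal. By Lemma~\ref{lem:gadget}(a), its spectrum lies in a fixed compact subinterval of $(-b,a)$. Let $\partial$ denote differentiation along a unit vector $\bv$. By the chain rule, Lemma~\ref{lem:gadget}(a) and Cauchy--Schwarz, the remaining terms of $\partial^2V$ are $O(\Theta_0+\sqrt{\Theta_0})$, where
\[
\Theta_0=\sum_{j=1}^M\big((\partial g_j)^2+|\partial^2g_j|\big)+\sum_{i=1}^{d'}\big((\partial h_i)^2+|\partial^2h_i|\big).
\]

If $\bv'$ is the part of $\bv$ in one block, the statistic of that block satisfies $|\partial S|=O(\|\bv'\|/\sqrt k)$ and $|\partial^2S|=O(\|\bv'\|^2/k)$. As a function of $S_1,\dots,S_\ell$, each $g_j$ has bounded first and second partial derivatives. Hence $(\partial g_j)^2+|\partial^2g_j|=O(\ell/k)$.

Each $O_{\bs'}$ is an average over $M$ blocks, so $(\partial O_{\bs'})^2+|\partial^2O_{\bs'}|=O(1/(Mk))$. The same bound holds for $h_i$, because only one of its terms is active at any point. Therefore
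\[
\Theta_0=O\Big(\frac{M\ell}k+\frac{d'}{Mk}\Big)=O\Big(\frac1\ell+c_2\Big),
\]
with an implicit constant independent of $c_2$. For small $c_2$ and large $\ell$, every bin has curvature in $[-b,a]$.

\emph{The law of the quantized sample.} By Lemma~\ref{lem:gadget}(c), all $|S_i|\ge\tau$ except with probability $\ell e^{-\Omega(k)}$. Given this event, $\bs$ is uniform and $g_j=(1-2\zeta)C_j(\bs)$. The second-stage blocks are conditionally independent, and each has $\varphi(\tilde S_j)=C_j(\bs)$ with probability at least $1-\zeta-o(1)$. By Hoeffding's inequality, at most $2\zeta M$ of them fail, except with probability $e^{-\Omega(\ell)}$. In that case $O_\bs\ge1-4\zeta$, and $h_i=\Gamma_i(\bs)$ for all $i$.

By Lemma~\ref{lem:gadget}(b), the bins in the first two stages are uniform and independent of all the statistics. So $P$ is within total variation distance $e^{-\Omega(\ell)}$ of the following distribution $\tilde P$. The first $d-d'$ symbols are uniform. Independently, a uniform seed $\bs$ is drawn. Given $\bs$, the last $d'$ symbols are independent, and the $i$th takes the value $j$ with probability
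\begin{equation}\label{eq:channel}
\frac{1+\Gamma_i(\bs)\,w(j+1/2)}n .
\end{equation}

\emph{Part (ii).} For either value of $\Gamma_i(\bs)$, the distribution \eqref{eq:channel} is not uniform, so its entropy is at most $\log n-c_3$ for a constant $c_3>0$. The entropy of $\tilde P$ is then at most $d\log n+\ell-c_3d'$. The entropy of $P$ differs from that of $\tilde P$ by at most $1+e^{-\Omega(\ell)}d\log n$. Since $d'=\Theta(d)$ and $\ell=o(d)$, part (ii) follows.

\emph{Part (iii).} If $\Gamma(\bs)$ in \eqref{eq:channel} is replaced by independent uniform signs, the whole sample becomes exactly uniform. So $P$ is computationally indistinguishable from the uniform distribution on $\{0,\dots,n-1\}^d$. By a hybrid argument, the same holds for $N$ independent samples.

On uniform data with $R$ auxiliary bits, the encoder maps $n^{Nd}2^R$ equally likely inputs to distinct strings. Fewer than $2^{t+1}$ strings have length at most $t$, so it saves $j$ or more bits with probability at most $2^{1-j}$. Its expected net length is thus at least $Nd\log n-O(1)$. The output length is polynomially bounded and efficiently computable. Its expectation therefore changes only negligibly when the data are drawn from $P$.
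\end{proof}

\section{Related work}

Local bits-back coding and its extension to dequantized data are due to Ho, Lohn and Abbeel~\cite{lbb}. iFlow~\cite{iflow} gives a faster implementation for common architectures and also codes discrete data through dequantization. Learned and importance-weighted dequantizers are studied in~\cite{flowpp,hct}. Subset flows~\cite{subset} and integer discrete flows~\cite{idf} have exact discrete likelihoods by design. Annealed bits-back coding is due to Ruan et al.~\cite{mcbits}. What Section~\ref{sec:easy} adds is the curvature condition under which it converges in polynomial time, and Section~\ref{sec:hard} shows that, if one-way functions exist, no other efficient code can extend the range of that condition.

The closest analogue of the threshold is for Ising models. A bound on the spectral width of the interaction matrix gives functional inequalities and rapid mixing~\cite{bb,ekz}, and Galanis, Kalavasis and Kandiros~\cite{gkk} use mean-field gadgets to prove hardness of sampling beyond it. Using the phases of a gadget as bits follows Sly~\cite{sly}. For general potentials on the Boolean cube, Anari et al.~\cite{ajkpv} prove rapid mixing when the Hessian is sufficiently small. Our setting has general potentials on a continuous cube, and our lower bound concerns every encoder on typical samples of a model that is itself easy to sample.

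The incompressibility of pseudorandom sources is classical; see~\cite{gs,tvz}. Mazor, Morgan and Pass~\cite{mmp} recently used pseudorandom generators to separate general compression from next-token prediction. Generators have been placed inside neural samplers by Chen et al.~\cite{cllm}. Conditional sampling is known to be hard for flows~\cite{whang} and for diffusion models~\cite{gupta}, and the latter construction also stores a cryptographic input in the modes of a mixture. Our construction has to do this within an optimal Hessian bound, with the modes invisible after quantization.

\section{Conclusion}

For regular flows with curvature in $[-b,a]$ inside bins, the discrete likelihood is an efficiently attainable net codelength when $b\le\mu(a)$. When $a>0$ and $b>\mu(a)$, it can fall short of every efficiently attainable codelength by $\Omega(d)$ bits, provided that one-way functions exist. Two questions remain. One is the exact threshold, between $2s_*$ and $\pi$, for densities that are also smooth across bins. The other is how far the number of annealing steps can be reduced below the threshold.

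\appendix

\section{Details of the proofs}\label{app:details}

\subsection{Coding in finite precision}\label{app:stack}

We use asymmetric numeral systems~\cite{duda,bbans} with one unbounded integer $A$. Suppose that each symbol $s$ is assigned an interval $[c_s,c_s+n_s)$ in a partition of $\{0,\dots,2^R-1\}$. To decode a symbol, take a fresh $R$-bit number $\xi$ from the unchanged part of the auxiliary bits, and put $y=(A+\xi)\bmod2^R$. Output the symbol $s$ whose interval contains $y$, and replace $A$ by $n_s\lfloor A/2^R\rfloor+y-c_s$.

For each $\xi$, this is a bijection from nonnegative integers to pairs consisting of a symbol and a nonnegative integer. Encoding is its inverse. Since $\xi$ is fresh, the decoded symbol has probability exactly $n_s/2^R$ given the past. Each operation multiplies $A$ by $n_s/2^R$ or by its reciprocal, up to a factor $1+O(2^R/A)$. For a run of $N_0$ operations, we start from $A\ge2^{(N_0+2)R}$, which makes these factors negligible.

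We code vectors one coordinate at a time, and Metropolis transitions as one of at most $2d+1$ moves. Every distribution involved has nonzero probabilities of at least $2^{-\poly}$ and an efficiently computable distribution function. The required values of $\nabla f$ and $V$ come from finite differences, using $L$-regularity. Both parties round distribution functions to multiples of $2^{-R}$ by the same deterministic procedure. For a large enough polynomial $R$, every probability then has exponentially small relative error. Since there are polynomially many operations of polynomially bounded cost, the expected net codelength changes by less than $\varepsilon$.

\subsection{Proof of Lemma~\ref{lem:grid}}

Let $\hat Q\propto e^{-U}$ on the grid. For $\bx$ in the bin, form a random grid point $Y_\bx$ by rounding the coordinates independently. A coordinate between two adjacent grid values is rounded to one of them without bias. A coordinate outside their range is rounded to the nearest one.

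If $\bx$ is uniform, then $Y_\bx$ is uniform on the grid. Also, $U$ changes by at most $1/10$ over an $\ell_\infty$ distance of $1/m$. So for $X\sim Q$, the law of $Y_X$ is within a factor $2$ of $\hat Q$ at every point.

Given a function $h$ on the grid, let $\tilde h(\bx)=\E h(Y_\bx)$, which is Lipschitz. Round all coordinates of $X$ except the $i$th, and let $D_i$ be the increment of $h$ along the resulting grid edge. Set $D_i=0$ if $X_i$ is outside the range of grid values. Then $\partial_i\tilde h(X)=m\,\E[D_i\mid X]$, and the Efron--Stein inequality gives $\Var(h(Y_X)\mid X)\le\frac14\sum_i\E[D_i^2\mid X]$.

A given edge $\{\bu,\bu'\}$ in direction $i$ would arise with probability $m^{-d}$ if $X$ were uniform. It therefore arises with probability at most $2\min\{\hat Q(\bu),\hat Q(\bu')\}$. Hence
\[
\sum_i\E D_i^2\le2\mathcal E,\qquad
\mathcal E=\sum_{\text{edges}}\min\{\hat Q(\bu),\hat Q(\bu')\}\,(h(\bu)-h(\bu'))^2 .
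\]
By the law of total variance and the Poincar\'e inequality,
\[
\Var_{\hat Q}h\le2\Var h(Y_X)\le4\Big(\frac{m^2}\gamma+\frac14\Big)\mathcal E\le\frac{8m^2}\gamma\,\mathcal E .
\]
The Dirichlet form of the walk is $\mathcal E/(4d)$, which gives the claim.\qed

\subsection{Proof of Lemma~\ref{lem:lbb}}

We run the black box algorithm of~\cite{lbb} with truncated Gaussians. Let $\bJ=\nabla f(\bx)$ and $W=\lceil100d/\varepsilon\rceil$, and let $\sigma>0$ be small.
\begin{enumerate}
\item Decode $\bz\in\delta\mathbb Z^d$ one coordinate at a time from the conditionals of $\mathcal N(f(\bx),\sigma^2\bJ\bJ^\top)$, each discretized and truncated at $W$ standard deviations.
\item Encode $\bx$ using $\mathcal N(f^{-1}(\bz),\sigma^2\bI)$, with each coordinate discretized and truncated at $5W\sqrt d$ standard deviations.
\item Encode $\bz$ using the uniform distribution on $\delta\mathbb Z^d\cap[0,1)^d$.
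\end{enumerate}
The decoder reverses these steps, and knows $\bx$ by the time it needs $\bJ$.

All conditional standard deviations in step 1 are at least $2^{-L}\sigma$, and we take $\delta$ much smaller than this. Put $\by=\bJ^{-1}(\bz-f(\bx))$. The quantity $\|\by\|^2/\sigma^2$ is the sum of the squared standardized innovations in step 1, so $\|\by\|\le2\sigma W\sqrt d$.

On the ball of radius $\varrho'=\min\{\varrho,2^{-2L-1}\}$ about $\bx$, we have $\|\bJ^{-1}\nabla f-\bI\|\le1/2$. If $\|\by\|<\varrho'/2$, the contraction mapping theorem puts $f^{-1}(\bz)$ in this ball, with
\[
\|f^{-1}(\bz)-\bx\|\le2\|\by\|,\qquad\|f^{-1}(\bz)-\bx-\by\|\le2^{2L+1}\|\by\|^2 .
\]
In particular, $\bx$ lies in the support used in step 2.

When $\delta\le2^{-L}\sigma/\poly(d,1/\varepsilon)$, every one-dimensional probability in steps 1 and 2 equals $\delta$ times the Gaussian density, up to a factor $e^{\pm\varepsilon/(4d)}$. For every outcome, the net length in nats is then at most
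\[
-\ln|\det\bJ|-d\ln\delta+\frac{\|f^{-1}(\bz)-\bx\|^2-\|\by\|^2}{2\sigma^2}+\frac\varepsilon2 .
\]
The fraction is $O(4^L\sigma W^3d^{3/2})$. Taking $\sigma=\varrho\,4^{-L}/\poly(d,1/\varepsilon)$ makes it at most $\varepsilon/2$ and ensures that $\|\by\|<\varrho'/2$.\qed

\subsection{Regularity and evaluation of the flow in Theorem~\ref{thm:hard}}\label{app:flow}

Let $\Psi_t$ be the distribution function of $\nu E_t/Z(t)$. In a block with bias $g$, the conditional distribution function of coordinate $i$ is the average of $\Psi_t(x_i)$ over $t\in[-\theta,\theta]$, with weight proportional to
\[
(1+gt/\theta)\,Z(t)^{k-i+1}\prod_{j<i}E_t(x_j).
\]
The logarithm of this weight is $C^2$ in all earlier coordinates, including those that enter through $g$. Its first and second partial derivatives are bounded. The density $\Psi_t'$ is continuous, lies between two positive constants, and has bounded derivative inside each unit interval. The third-stage distribution functions are polynomials in $h_i$ and $y_i$ with the same properties.

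It follows that $f$ is a triangular $C^1$ diffeomorphism onto $(0,1)^d$. On every bin, its partial derivatives of orders one and two are $O(1)$, and the diagonal entries of $\nabla f$ are bounded below by a positive constant. Back substitution gives $\|(\nabla f)^{-1}\|\le2^{O(d)}$. From $V=-\sum_i\ln\partial_if_i$ we get $\|\nabla V\|=O(d^{3/2})$. So $f$ is $\poly(d)$-regular.

The integrands that define $f$ are entire in $t$, and on each of the $n$ unit intervals they agree with entire functions of the integration variable $x$. They are bounded by $2^{O(k)}$ on any fixed complex polydisc, and the normalizing integrals are at least $2^{-O(k)}$. Integrating their Taylor series therefore evaluates $f$ in time polynomial in $d$ and the number of bits requested. The inverse is computed by bisection, one coordinate at a time, with $O(d)$ additional bits of precision.

\section{Decoding algorithm}\label{app:decoder}

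\begin{algorithm}[H]
\caption{Decoding with annealed dequantization}
\begin{algorithmic}[1]
\Require flow $f$
\State Decode $\bx$ by local bits-back coding
\State $\bx^\circ\gets\lfloor\bx\rfloor$, and $\bu_T\gets$ the grid point nearest to $\bx$
\State Encode $\bx$ using the uniform distribution in line 6 of Algorithm~\ref{alg:encode}
\For{$j=T,\dots,1$}
\State Decode $\bu_{j-1}\sim K_j(\bu_j,\cdot)$
\State Encode $\bu_j$ using $K_j(\bu_{j-1},\cdot)$
\EndFor
\State Encode $\bu_0$ using $Q_0$ \Comment{The auxiliary bits are now restored}
\State \Return $\bx^\circ$
\end{algorithmic}
\end{algorithm}

\end{document}
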